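# Instance-Optimal Neighbor Selection from Stale Disagreements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a rule by which each node of a network decides which neighbor to average with. A node uses only its degree, its budget and link costs, and the disagreements it saw in its own earlier calls. The rule adds no messages to ordinary pairwise gossip, yet it competes with a clairvoyant scheduler on every graph and every input. Suppose that some sequence of $T$ averaging rounds removes a given amount of variance, where the rounds may use all links and be planned with full knowledge of the data. Then the rule removes a $1-\eta$ fraction of that amount with $O_\eta(T+\Delta^2\log 2\Delta)$ calls per node, where $\Delta$ is the maximum degree. No data-independent schedule has this property, and no local rule can reduce the additive term to $o(\Delta)$. On slowly mixing networks the rule also attains, up to a factor $1+o(1)$, the optimal value of the semidefinite program for randomized gossip, without solving it. The guarantees allow unequal link costs, and we apply them to composite and stochastic convex optimization.

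## I. Introduction

Sensor networks and decentralized learning systems often have to solve

$$\min_{x\in\mathbb R^M}\ \Phi(x)=\frac1N\sum_{i=1}^N\phi_i(x),\qquad \phi_i=f_i+r, \tag{1}$$

where $f_i$ is known only to node $i$ and $r$ is a common regularizer. Most methods alternate local computation with averaging between neighbors. When messages are expensive, a node can afford only a few of its links at a time, and the choice among them can change the running time by a factor as large as the degree.

There are two established ways to make this choice. The first designs link weights in a separate computation. Boyd et al. obtained the best worst-case weights from semidefinite programs [2], [3], and Can et al. used effective resistances [4]. Weights fitted to the data were studied in [5], [6], using statistics gathered from all nodes.

The second way is greedy. A node calls the neighbor whose current value differs most from its own [7]–[9]. One such step is at least as good as a step with any fixed probabilities. However, the node must keep hearing from all of its neighbors in order to choose one.

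Tian et al. [1] proposed a cheaper alternative within a distributed ADMM method. Each node samples neighbors according to disagreements computed from values it received in the past. They suggested that this amounts to learning the network topology. They left open how the rate depends on the number of selected neighbors, and how to select when links have different costs. Their variance analysis assumes current values, and it does not compare the sampled topology with the best one.

This paper asks how much such stale information can achieve. For averaging, it achieves nearly as much as complete knowledge of the graph and the data. To our knowledge, no local rule was known to compete with the best schedule on every input, even with access to current values.

Our construction borrows several ideas. Importance-weighted scores with forced exploration come from adversarial bandits [10], and the polynomial weights come from online prediction [11]. Bandit sampling has also been used in coordinate descent [12]. Weighting by first powers and then reasoning about an averaged iterate is an idea from the maximum-flow algorithm of Christiano et al. [13]. We add a bandit inequality with no additive regret, and an argument that transfers it to the last iterate of the network.

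The contributions are as follows.

- We prove that a local rule with stale information competes with every averaging schedule, input by input (Theorem 1). The cost of learning is an additive time that does not depend on $N$.
- We show that its linear rate asymptotically matches the optimum of [2], for arbitrary link costs and budgets. We also bound the worst-case speed of any scheduler (Theorem 2).
- We apply the rule to (1). This gives an exact method with $O(\sqrt\kappa\log(1/\epsilon))$ gradient steps at condition number $\kappa$, and a stochastic method that adapts to the best topology for the given data (Theorems 3 and 4).
- We show that the rule can beat every data-independent schedule by a factor $\Omega(\Delta)$, and that an additive term $\Omega(\Delta)$ is necessary (Theorems 5 and 6).

The benchmark is the class of averaging schedules defined below. It excludes momentum across links [14], [15] and routing over trees, which can be faster on poorly connected graphs. We also use symmetric exchanges in place of the one-sided updates of [1], so that the network sum is conserved on every sample path.

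Section II describes the model and Section III the algorithms. Section IV proves the guarantees. Section V gives two examples, and Section VI lists open questions.

## II. Preliminary

### A. Network Model and Assumptions

The network is a connected undirected graph on $N\ge2$ nodes. Node $i$ has neighbor set $\mathcal N_i$ and degree $d_i\le\Delta$, and holds $x_i\in\mathbb R^M$. We write $x$ for the stacked vector, use Euclidean norms, and define the variance

$$V(x)=\sum_i\Big\|x_i-\frac1N\sum_jx_j\Big\|^2 .$$

In a *call* from $i$ to $j\in\mathcal N_i$, the two nodes exchange their vectors and both keep the midpoint. This lowers $V$ by $\frac12\|x_i-x_j\|^2$. As in the asynchronous model of [2], calls are instantaneous and are always answered.

The caller pays $c_{ij}>0$ from a budget of $b_i>0$ per unit time. Put $a_{ij}=b_i/c_{ij}$ and $a_{\min}=\min a_{ij}$. A node that divides its budget according to a probability vector $(w_{ij})_{j\in\mathcal N_i}$ calls $j$ at rate $a_{ij}w_{ij}$. In the *unit-cost case* $a_{ij}=1$, elapsed time equals the expected number of calls per node.

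Define

$$Q_w(x)=\sum_i\sum_{j\in\mathcal N_i}w_{ij}a_{ij}\|x_i-x_j\|^2,\qquad J(x)=\max_wQ_w(x)=\sum_i\max_{j\in\mathcal N_i}a_{ij}\|x_i-x_j\|^2 .$$

For $v$ with $\sum_iv_i=0$, let $\|v\|_*=\sup\{\langle v,y\rangle:J(y)\le1\}$. If $v_i=\sum_{j\in\mathcal N_i}(F_{ij}-F_{ji})$ for some flow $F$, then $\langle v,y\rangle=\sum_{i,j}\langle F_{ij},y_i-y_j\rangle$. The Cauchy–Schwarz inequality therefore gives

$$\|v\|_*^2\le\sum_i\Big(\sum_{j\in\mathcal N_i}\|F_{ij}\|/\sqrt{a_{ij}}\Big)^2 . \tag{2}$$

The following assumption is used only in Theorem 3.

**Assumption 1.** Each $f_i$ is convex with an $L$-Lipschitz gradient. The average $f=\frac1N\sum_if_i$ is $\mu$-strongly convex, and $r$ is proper, closed and convex. We write $\kappa=L/\mu$.

### B. Traditional Gossip and Clairvoyant Schedules

Let $\lambda(w)=\min\{Q_w(x):V(x)=1\}$, which does not depend on $M$. Gossip with fixed probabilities $w$ satisfies $\mathbb EV(x(t))\le e^{-\lambda(w)t/2}V(x(0))$. The best such guarantee has

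$$\lambda^*=\max_w\lambda(w),$$

which in the unit-cost case is the semidefinite program of [2]. Note that $J(x)\ge\lambda^*V(x)$ for all $x$.

Our benchmark is a much larger class.

**Definition 1.** A *schedule* is a finite sequence of updates $x\leftarrow(I-A_k)x$, where each $A_k\preceq I$ is a weighted Laplacian:

$$\langle y,A_ky\rangle=\frac12\sum_i\sum_{j\in\mathcal N_i}\zeta^{(k)}_{ij}\|y_i-y_j\|^2,\qquad\zeta^{(k)}_{ij}\ge0 .$$

It has *length* $T$ if $\mathbb E\sum_k\sum_j\zeta^{(k)}_{ij}/a_{ij}\le T$ for every $i$. It may be random and may depend arbitrarily on the graph and the data.

A call is an update with a single $\zeta_{ij}=1$. Hence every way of placing calls within the budgets for time $T$ is a schedule of length $T$. In the unit-cost case, so is every sequence of $T$ symmetric, stochastic, positive semidefinite mixing matrices on the graph, even though these may use all links at once.

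**Lemma 1.** Suppose a schedule of length $T$ takes $x$ to $x'$, and let $D=V(x)-\mathbb EV(x')$. For fixed $y$, put $\ell(y)=\mathbb E\sum_k\langle y,A_ky\rangle$. Then

$$\ell(y)\le\tfrac T2J(y),\qquad\|x-\mathbb Ex'\|_*^2\le\tfrac12TD,\qquad D\le4\ell(x).$$

*Proof.* The first bound follows from Definition 1. Let $x^k$ be the state before update $k$. Since $0\preceq A_k\preceq I$, this update lowers $V$ by at least $\langle x^k,A_kx^k\rangle$. By Cauchy–Schwarz,

$$\langle x-\mathbb Ex',y\rangle=\mathbb E\sum_k\langle A_kx^k,y\rangle\le\sqrt{D\,\ell(y)} .$$

This gives the second bound. The third follows from $D=\|x\|^2-\mathbb E\|x'\|^2\le2\langle x-\mathbb Ex',x\rangle\le2\sqrt{D\,\ell(x)}$. ∎

## III. Algorithm Derivation

We first reduce (1) to averaging and fix the amount of communication per iteration. We then give the selection rule, which is the main object of the paper.

### A. Update Rules

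Let $\operatorname{Mix}(\cdot)$ denote one run of the gossip procedure of Section III-C. We place it inside an accelerated proximal gradient method with tracking, following the multi-consensus design of [16].

Put $q=\kappa^{-1/2}$. All nodes start from $x_i^{(0)}=x_i^{(-1)}=x^0\in\operatorname{dom}r$, with $u^{(-1)}=g^{(-1)}=0$. For $k\ge0$,

$$
\begin{aligned}
y_i^{(k)}&=x_i^{(k)}+\tfrac{1-q}{1+q}\big(x_i^{(k)}-x_i^{(k-1)}\big),&
g_i^{(k)}&=y_i^{(k)}-\nabla f_i(y_i^{(k)})/L,\\
u^{(k)}&=\operatorname{Mix}\big(u^{(k-1)}+g^{(k)}-g^{(k-1)}\big),&
x_i^{(k+1)}&=\operatorname{prox}_{r/L}(u_i^{(k)}).
\end{aligned}\tag{3}
$$

Calls conserve the sum, so $u^{(k)}$ and $g^{(k)}$ always have the same mean.

### B. Decide the Amount of Communication

Fix an exploration level $\gamma\in(0,1/4]$. The value $\gamma=1/4$ suffices except when the sharp constant in Theorem 2 is wanted. Node $i$ computes

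$$p_i=2+\frac{2\ln d_i}{\gamma},\qquad\nu_i=\frac{d_i^2}{\gamma^2\min_ja_{ij}},\qquad\beta_i=\frac{\gamma}{p_i\nu_i}.$$

The analysis uses three time scales:

$$\sigma=\max_i\frac2{\beta_i},\qquad\tau=\frac\sigma\gamma=O\!\Big(\frac{\Delta^2\log2\Delta}{\gamma^5a_{\min}}\Big),\qquad T_*=\frac{2(1+14\gamma)}{\lambda^*}+\frac{5\tau}\gamma .$$

Each run of $\operatorname{Mix}$ in (3) lasts at least $T_*(1+2\ln(1680\kappa))$. Thus (3) needs an upper bound on $T_*$. The selection rule itself needs no global quantity.

### C. Choose the Neighbor to Call

Node $i$ keeps one scalar score $s_{ij}\ge0$ per neighbor and uses

$$w_{ij}=(1-\gamma)\frac{s_{ij}^{\,p_i-1}}{\sum_{l\in\mathcal N_i}s_{il}^{\,p_i-1}}+\frac\gamma{d_i}. \tag{4}$$

If all its scores vanish, it uses $w_{ij}=1/d_i$.

> **Algorithm 1: Stale-disagreement gossip at node $i$**
>
> Set $s_{ij}=0$ for all $j\in\mathcal N_i$, and repeat:
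> 1. Compute $w_{ij}$ from (4).
> 2. Wait an exponential time $u$ of rate $\sum_ja_{ij}w_{ij}$. Multiply all scores by $e^{-\beta_iu}$.
> 3. Draw $j$ with probability proportional to $a_{ij}w_{ij}$, and call $j$.
> 4. Add $\beta_i\|x_i-x_j\|/(\sqrt{a_{ij}}\,w_{ij})$ to $s_{ij}$, using the values from just before the call.

A standard regret bound is too weak to analyze this rule. It scales with the largest reward, which can be of order $V(x)$, while the available progress per unit time may be only $\lambda^*V(x)$. We avoid this loss by scoring the *first* power of a disagreement while collecting its *square*, and by comparing with the best neighbors for the time-averaged state.

## IV. Performance Analysis

Write $Q(t)=Q_{w(t)}(x(t))$ and $\rho=1+5\gamma$, and let

$$Z(t)=\sum_i\mathbb E\|s_i(t)\|_{p_i}^2/\beta_i .$$

The *drift* of a process is its conditional expected rate of change. Call rates are bounded and all states below have locally bounded second moments, so drifts may be integrated under the expectation.

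The first lemma is the bandit inequality. It remains valid if the vectors $x_i$ are also changed by other adapted operations.

**Lemma 2.** For all $t_0,u,t\ge0$,

$$\mathbb EJ\Big(\int_{t_0}^{t_0+u}x\Big)\le(u+\sigma)\Big(\rho\int_{t_0}^{t_0+u}\mathbb EQ+Z(t_0)\Big), \tag{5}$$

$$Z(t)\le\rho\int_0^te^{-(t-t')/\sigma}\,\mathbb EQ(t')\,dt' . \tag{6}$$

*Proof.* Fix a node $i$ and drop its index from the parameters and scores. Put

$$\xi_j=\sqrt{a_{ij}}\,\|x_i-x_j\|,\qquad Q_i=\sum_jw_j\xi_j^2,\qquad n=\|s\|_p .$$

Score $j$ jumps by $\beta\xi_j/(a_{ij}w_j)$ at rate $a_{ij}w_j$, so its drift is $\beta(\xi_j-s_j)$. Since $w_j\ge\gamma/d$, the squared jumps accumulate at rate

$$\beta^2\sum_j\frac{\xi_j^2}{a_{ij}w_j}\le\beta^2\nu Q_i . \tag{7}$$

Let $g_j=(s_j/n)^{p-1}$, with $g=0$ if $n=0$. For $p\ge2$, the standard smoothness inequality for the $p$-norm reads

$$\|s+s'\|_p^2\le n^2+2n\langle g,s'\rangle+(p-1)\|s'\|_p^2 .$$

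Hölder's inequality gives $\|g\|_1\le d^{1/p}$, and (4) gives $g_j\le\|g\|_1w_j/(1-\gamma)$. Hence

$$\langle g,\xi\rangle^2\le\|g\|_1\sum_jg_j\xi_j^2\le\frac{e^\gamma}{1-\gamma}Q_i\le(1+3\gamma)Q_i .$$

Since $p\beta\nu=\gamma$, the drift of $n^2/\beta$ is at most

$$-2n^2+2n\langle g,\xi\rangle+\gamma Q_i\le(1+4\gamma)Q_i-n^2 . \tag{8}$$

Summing over nodes gives $Z'\le\rho\,\mathbb EQ-Z/\sigma$. With $Z(0)=0$, this proves (6).

Now let $t_1=t_0+u$, and take all integrals over $[t_0,t_1]$. Write

$$s_j(t_1)-s_j(t_0)=\beta\int(\xi_j-s_j)+\beta X_j .$$

Here $X$ is a martingale increment, and $\mathbb E\|X\|_2^2\le\nu\,\mathbb E\int Q_i$ by (7). Scores are nonnegative, so

$$\max_j\int\xi_j\le\int n+\frac{n(t_1)}\beta+\|X\|_2 .$$

By Cauchy–Schwarz, the square of the right side is at most

$$\Big(u+\frac1\beta+\frac\nu\gamma\Big)\Big(\int n^2+\frac{n(t_1)^2}\beta+\frac\gamma\nu\|X\|_2^2\Big).$$

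The first factor is at most $u+\sigma$. By (8), the second has expectation at most $\rho\,\mathbb E\int Q_i+\mathbb En(t_0)^2/\beta$. Finally, $\sqrt{a_{ij}}\,\|\int(x_i-x_j)\|\le\int\xi_j$. Summing over $i$ proves (5). ∎

Lemma 2 shows that if little variance is removed, then the time-averaged state has small $J$. We next relate that average to the current state.

From here through Theorem 2, only Algorithm 1 changes $x$, and we shift the data so that its mean is zero. Let

$$m(t)=\mathbb E\|x(t)\|^2,\qquad h(t)=-m'(t)=\tfrac12\mathbb EQ(t),$$

with $m(t)=m(0)$ and $h(t)=0$ for $t<0$. We smooth both functions with the probability density

$$\pi(u)=\frac{\min\{1,e^{-(u-\tau)/\sigma}\}}{\tau+\sigma},\qquad u\ge0 .$$

Put $\tilde m=\pi*m$ and $\tilde h=\pi*h$. Then $\tilde m'=-\tilde h$ and $m\le\tilde m\le m(0)$. The tail $\bar\pi(u)=\int_u^\infty\pi$ satisfies

$$\bar\pi(u)\le\min\{1,(\tau+\sigma)\pi(u)\}. \tag{9}$$

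**Lemma 3.** Let $t\ge\tau$, $\bar x=\frac1\tau\int_{t-\tau}^tx$ and $c=\rho(1+\gamma)^2\le3.52$. Then

$$\mathbb EJ(\bar x)\le2c\,\tilde h(t),\qquad\mathbb E\|x(t)-\bar x\|^2\le c\,\tau\tilde h(t),\qquad\tilde m(t)-m(t)\le(1+\gamma)\tau\tilde h(t).$$

*Proof.* Put $t_0=t-\tau$ and $S(u)=\int_{t_0}^{t_0+u}x$. By (6) and the definition of $\pi$,

$$\rho\int_{t_0}^t\mathbb EQ+Z(t_0)\le2\rho(\tau+\sigma)\tilde h(t).$$

Since $\tau+\sigma=(1+\gamma)\tau$, inequality (5) gives

$$\mathbb EJ(S(u))\le2c\,\tau^2\tilde h(t),\qquad0\le u\le\tau . \tag{10}$$

The case $u=\tau$ is the first claim.

For the second, consider $Y(u)=u\,x(t_0+u)-S(u)$, which is constant between calls. A call on $\{i,j\}$ changes $x$ by $-Px$, where $P$ is the orthogonal projector with $\|Py\|^2=\frac12\|y_i-y_j\|^2$. It therefore changes $\|Y\|^2$ by

$$-u^2\|Px\|^2+2u\langle PS,Px\rangle\le\|PS\|^2 .$$

So the drift of $\|Y\|^2$ is at most $\frac12J(S)$. Integrating (10) gives $\mathbb E\|Y(\tau)\|^2\le c\,\tau^3\tilde h(t)$, and $Y(\tau)=\tau(x(t)-\bar x)$.

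The third claim follows from $\tilde m-m=\bar\pi*h$ and (9). ∎

We can now prove the main result.

**Theorem 1 (instance optimality).** Fix any graph, costs and data $x(0)$. Let $T\ge0$, $D>0$ and $\eta\in(0,1)$. Suppose that one of the following holds:

*a)* Some schedule of length $T$ lowers the expected variance of $x(0)$ by $D$.

*b)* $x(0)=y+v$, where $\sum_iv_i=0$, $V(y)\le V(x(0))-D$ and $\|v\|_*^2\le TD$.

Then Algorithm 1 satisfies

$$\mathbb EV(x(t))\le V(x(0))-(1-\eta)D\qquad\text{for all }t\ge51\,(T+\tau)/\eta^9 .$$

*Proof.* By Lemma 1 and the convexity of $V$, condition a) implies b) with $y=\mathbb Ex'$. Assume b), and suppose that $m(0)-m(t_1)<(1-\eta)D$ for some $t_1>\tau$. We bound $t_1$.

Let $e(t)=\tilde m(t)-m(0)+D$. For $t\le t_1$,

$$\eta D<e(t)\le D,\qquad\tau\tilde h(t)\le\int_0^th\le D . \tag{11}$$

*Step 1: the distance moved in the dual norm.* Let $K_i$ be the sum of $\|x_i-x_j\|/(2\sqrt{a_{ij}})$ over the calls made by $i$ up to time $t$. By (2), $\|x(t)-x(0)\|_*^2\le\sum_iK_i^2$.

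In the notation of Lemma 2, the drift of $K_i$ is $\frac12\sum_jw_j\xi_j\le\frac12\sqrt{Q_i}$. Its martingale part has variance at most $\mathbb E\int_0^tQ_i/(4a_{\min})$. Minkowski's inequality and $1/a_{\min}\le\sigma$ give

$$\big(2\,\mathbb E\|x(t)-x(0)\|_*^2\big)^{1/2}\le\int_0^t\sqrt h+\sqrt{\sigma D}.$$

By Jensen's inequality, $\pi*\sqrt h\le\sqrt{\tilde h}$. Integrating this, and then using Cauchy–Schwarz with (9) and (11), we get

$$\int_0^t\sqrt h\le\int_0^t\sqrt{\tilde h}+(\bar\pi*\sqrt h)(t)\le\int_0^t\sqrt{\tilde h}+\sqrt{(\tau+\sigma)D}.$$

Since $x(t)-y=v+x(t)-x(0)$ and $\sigma\le\tau/4$,

$$\big(2\,\mathbb E\|x(t)-y\|_*^2\big)^{1/2}\le\sqrt{2TD}+\tfrac74\sqrt{\tau D}+\int_0^t\sqrt{\tilde h}. \tag{12}$$

*Step 2: a differential inequality.* Let $\tau\le t\le t_1$, and take $\bar x$ from Lemma 3. Expanding $\|y-\bar x\|^2\ge0$ gives

$$\|x(t)\|^2\le\|y\|^2+\|x(t)-\bar x\|^2+2\langle x(t)-y,\bar x\rangle .$$

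The inner product is at most $\|x(t)-y\|_*\sqrt{J(\bar x)}$, and $\|y\|^2\le m(0)-D$. Take expectations and apply the three bounds of Lemma 3. Since $c+1+\gamma\le5$ and $2\sqrt c\le4$,

$$e(t)\le5\tau\tilde h(t)+4\big(2\,\mathbb E\|x(t)-y\|_*^2\big)^{1/2}\sqrt{\tilde h(t)} .$$

Define

$$H(t)=4\sqrt{(T+\tau)D}+\int_0^t\sqrt{\tilde h}.$$

By (11), $\tau\tilde h\le\sqrt{\tau D}\sqrt{\tilde h}$. Together with (12) and $\sqrt{2T}+3\sqrt\tau\le4\sqrt{T+\tau}$, this yields

$$e\le4HH',\qquad e'=-(H')^2\qquad\text{on }[\tau,t_1]. \tag{13}$$

*Step 3: integration.* By (13), $(\ln e)'\le-\frac14(\ln H)'$, so $e^4H$ is nonincreasing. By (11), $H(\tau)\le5\sqrt{(T+\tau)D}$, and therefore

$$H(t_1)\le5\,\eta^{-4}\sqrt{(T+\tau)D}.$$

On the other hand, (13) gives $(H^2)'\ge e/2>\eta D/2$. Hence $t_1-\tau<50(T+\tau)/\eta^9$, which proves the theorem. ∎

The algorithm does not know $T$, $D$ or $\eta$, so one run meets the bound for all of them. In the unit-cost case, one call per round competes with rounds that use all links, with weights chosen in hindsight.

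For the worst-case rate, the same lemmas give a much better constant.

**Theorem 2 (linear rate and converse).**

*a)* For all data and all $t\ge0$, Algorithm 1 satisfies $\mathbb EV(x(t))\le e^{1-t/T_*}V(x(0))$.

*b)* If $M\ge N$, there is data $x$ with $V(x)>0$ for which every schedule of length $T$ has $\mathbb EV(x')\ge(1-2\lambda^*T)V(x)$.

*Proof.* a) Let $t\ge\tau$. We have

$$\|x(t)\|^2\le(1+\gamma)\|\bar x\|^2+(1+1/\gamma)\|x(t)-\bar x\|^2,\qquad\|\bar x\|^2\le J(\bar x)/\lambda^* .$$

For $\gamma\le1/4$, both $(1+\gamma)c\le1+14\gamma$ and $(1+1/\gamma)c+1+\gamma\le5/\gamma$ hold. Lemma 3 then gives $\tilde m\le T_*\tilde h=-T_*\tilde m'$. Hence $m(t)\le m(0)e^{-(t-\tau)/T_*}$. Since $\tau\le T_*$, the claim follows, and it is trivial for $t<\tau$.

b) We use semidefinite duality, as in [3], [17]. The form $Q_w(x)$ is linear in $w$ and in the Gram matrix of $x_1,\dots,x_N$. The Gram matrices of centered data with $V(x)=1$ form a compact convex set. By the minimax theorem, some such $x$ has $J(x)=\lambda^*$. Lemma 1 gives $D\le4\ell(x)\le2\lambda^*T$. ∎

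Thus the worst-case halving time is at least $1/(4\lambda^*)$ for any scheduler, and is $O(1/\lambda^*+\tau)$ for Algorithm 1 with $\gamma=1/4$. Multiplying all budgets by $b$ divides both bounds by $b$.

Along any family of networks with $\lambda^*\Delta^2\log(2\Delta)/a_{\min}\to0$, letting $\gamma\to0$ slowly gives $T_*=(2+o(1))/\lambda^*$. This is the time constant guaranteed by the optimal probabilities of [2].

We now return to problem (1). Let $x^*$ be a minimizer and $\Phi^*=\Phi(x^*)$.

**Theorem 3.** Under Assumption 1, the iteration (3) satisfies

$$\frac2\mu\sum_i\mathbb E\big[\Phi(x_i^{(k)})-\Phi^*\big]\le R^2\Big(1-\frac1{4\sqrt\kappa}\Big)^{2k},$$

where $R^2=\max\big\{N\big(\tfrac2\mu(\Phi(x^0)-\Phi^*)+\|x^0-x^*\|^2\big),\ V(g^{(0)})\big\}$.

*Proof.* We view each node as running an inexact accelerated method [18] on $\Phi$, with error

$$o_i^{(k)}=u_i^{(k)}-\big(y_i^{(k)}-\nabla f(y_i^{(k)})/L\big).$$

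Fix $i$ and $k$, drop these indices, and mark iteration $k+1$ by a plus sign. The optimality condition of the proximal step, with the smoothness and strong convexity of $f$, gives for every $v$

$$\Phi(x^+)\le\Phi(v)+\tfrac{L-\mu}2\|y-v\|^2-\tfrac L2\|x^+-v\|^2+L\langle o,x^+-v\rangle .$$

Let $z^{(k)}=x^{(k-1)}+(x^{(k)}-x^{(k-1)})/q$, and take $v=(1-q)x+qx^*$. Then

$$x^+-v=q(z^+-x^*),\qquad y-v=q\,\frac{q(x-x^*)+(z-x^*)}{1+q}.$$

Bound $\Phi(v)$ by strong convexity and $\|y-v\|^2$ by Jensen's inequality. The terms in $\|x-x^*\|^2$ cancel. With $\Psi=\frac2\mu(\Phi(x)-\Phi^*)+\|z-x^*\|^2$, what remains is

$$\Psi^+\le(1-q)\Psi+\tfrac2q\langle o,z^+-x^*\rangle .$$

Put $\psi_k^2=\sum_i\mathbb E\Psi_i^{(k)}$ and $\psi_{-1}=\psi_0$. Summing over nodes and using Cauchy–Schwarz gives

$$\psi_{k+1}\le(1-q/2)\psi_k+\tfrac2q\big(\mathbb E\|o^{(k)}\|^2\big)^{1/2}. \tag{14}$$

Next let $\varepsilon_k^2=\mathbb EV(u^{(k)})$, with $\varepsilon_{-1}=\varepsilon_{-2}=0$. The proximal map is nonexpansive, so $V(x^{(k+1)})\le V(u^{(k)})$. It follows that $(\mathbb EV(y^{(k)}))^{1/2}\le2\varepsilon_{k-1}+\varepsilon_{k-2}$.

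Each map $I-\nabla f_j/L$ is also nonexpansive, and $u^{(k)}$ has the same mean as $g^{(k)}$. Hence $\|o^{(k)}\|\le V(u^{(k)})^{1/2}+(2V(y^{(k)}))^{1/2}$, which gives

$$\big(\mathbb E\|o^{(k)}\|^2\big)^{1/2}\le3(\varepsilon_k+\varepsilon_{k-1}+\varepsilon_{k-2}). \tag{15}$$

By Theorem 2, $\operatorname{Mix}$ multiplies the expected variance by at most $\delta^2$, where $\delta=q^2/1680$. So $\varepsilon_0\le\delta R$. For $k\ge1$, use $\|g^{(k)}-g^{(k-1)}\|\le\|y^{(k)}-y^{(k-1)}\|$ and $\sum_i\mathbb E\|x_i^{(k)}-x^*\|^2\le\psi_k^2$ to get

$$\varepsilon_k\le\delta\big(\varepsilon_{k-1}+2\psi_k+3\psi_{k-1}+\psi_{k-2}\big). \tag{16}$$

Let $\omega=1-q/4$, so that $\omega^{-2}\le2$. We show by induction that $\psi_k\le R\omega^k$ and $\varepsilon_k\le14\delta R\omega^k$. Both hold at $k=0$. The bound on $\varepsilon_k$ follows from (16), the bound on $\psi_k$ and the earlier bounds. Then (14) and (15) give

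$$\psi_{k+1}\le(1-q/2+420\delta/q)R\omega^k=R\omega^{k+1}.\qquad∎$$

Suppose a gradient and proximal step costs $C_{\rm cmp}$ and every call costs $C_{\rm cmm}$. With $\lambda^*$ taken in the unit-cost normalization, the expected total cost per node for relative accuracy $\epsilon$ is

$$O\Big(\sqrt\kappa\,\log\tfrac1\epsilon\cdot\Big[C_{\rm cmp}+C_{\rm cmm}\big(\tfrac1{\lambda^*}+\Delta^2\log2\Delta\big)\log2\kappa\Big]\Big).$$

The rule can also run alongside local gradient steps, with no inner loop. It then adapts to the way the data are distributed over the nodes.

**Theorem 4.** Let each $\phi_i$ be finite and convex, and choose $g_i^*\in\partial\phi_i(x^*)$ with $\sum_ig_i^*=0$. While Algorithm 1 runs, let each node take steps $x_i\leftarrow x_i-\alpha\hat g_i$ on an independent Poisson clock of rate one. Here $\hat g_i$ is a conditionally unbiased subgradient of $\phi_i$ with conditional second moment at most $G^2$. Define the nonnegative gap

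$$\Gamma(x)=\sum_i\big[\phi_i(x_i)-\phi_i(x^*)-\langle g_i^*,x_i-x^*\rangle\big].$$

For $t\ge\tau$, the average $\bar x=\frac1t\int_0^tx$ satisfies

$$\mathbb E\Gamma(\bar x)+\frac{\mathbb EJ(\bar x)}{24\alpha}\le\frac{\sum_i\|x_i(0)-x^*\|^2}{2\alpha t}+\frac{\alpha NG^2}2+6\alpha\|g^*\|_*^2 .$$

*Proof.* The drift of $\sum_i\|x_i-x^*\|^2$ is at most

$$-\tfrac12Q-2\alpha\sum_i[\phi_i(x_i)-\phi_i(x^*)]+\alpha^2NG^2 .$$

Integrate, divide by $2\alpha t$, and use convexity to pass to $\bar x$. By (5), $\frac1t\int_0^t\mathbb EQ\ge\frac13\mathbb EJ(\bar x)$. It remains to add the inequality

$$-\langle g^*,\bar x\rangle\le\|g^*\|_*\sqrt{J(\bar x)}\le\frac{J(\bar x)}{24\alpha}+6\alpha\|g^*\|_*^2 .\qquad∎$$

For fixed probabilities $w$, the same argument has $\langle g^*,\mathcal L_w^+g^*\rangle$ in the last term, where $\mathcal L_w$ is the Laplacian of $Q_w$. Since $J\ge Q_w$, we have $\|g^*\|_*^2\le\min_w\langle g^*,\mathcal L_w^+g^*\rangle$. So the rule obtains the bound of the topology best suited to the unknown optimal gradients.

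## V. Examples

We examine the scope of Theorem 1 on two families of networks. Both use unit costs, $\gamma=1/4$ and scalar data.

### A. Gain over Data-Independent Schedules

**Theorem 5.** For each $d\ge2$ there are a graph with $\Delta=2d$ and a finite set of inputs with the following properties. Algorithm 1 halves the expected variance of every input in time $O(d^3)$. Any schedule chosen independently of the input needs length $\Omega(d^4)$ to do the same.

*Proof.* Take $d$ complete $d$-ary trees of depth four, each with $K=\Theta(d^4)$ nodes. Add $d$ relay nodes, each joined to all the roots. Let $\chi_k$ be the indicator of tree $k$. The inputs are $x=\chi_k-\chi_l$ with $k\ne l$, so $V(x)=2K$.

Route $x$ as follows. Each link of the two trees carries the size of the subtree below it, and is charged in (2) to the child. Each relay passes $K/d$ from one root to the other, and is charged for both links. Then

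$$\|x\|_*^2\le2\sum_{j=1}^4d^j\Big(\frac K{d^j}\Big)^2+d\Big(\frac{2K}d\Big)^2\le\frac{8K^2}d .$$

Theorem 1b) applies with $y=0$, $D=2K$ and $T=4K/d$. Since $\tau=O(d^2\log d)$, the first claim follows.

Now fix an input-independent schedule of length $T$. The $\mathbb R^d$-valued vector $\chi=(\chi_1,\dots,\chi_d)$ has $J(\chi)=2d$. By Lemma 1, $\sum_k\ell(\chi_k)\le Td$, so some pair has $\ell(\chi_k)+\ell(\chi_l)\le2T$. For the corresponding input, $\ell(x)\le4T$, and the variance falls by at most $16T$. Halving it requires $T\ge K/16$. ∎

In particular, the rule can be faster than the optimal probabilities of [2] by a factor $\Omega(\Delta)$.

### B. Time Needed for Learning

Call a rule *local* if each node places calls at rate at most one and initially knows its links only through an independent, uniformly random numbering.

**Theorem 6.** For $1\le K\le d$ there are a graph with $\Delta\le2d$ and an input with the following properties. A schedule of length $O(K)$ removes three quarters of the variance. Every local rule needs time $\Omega(\sqrt{Kd})$ to remove half of it in expectation. Consequently, no local rule satisfies Theorem 1 with $\tau=o(\Delta)$, whatever the multiplicative constant.

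*Proof.* Join two $d$-cliques by a perfect matching, and attach $K$ leaves to every clique node. The input is $+1$ on one side and $-1$ on the other, so $V(x)=2d(K+1)$.

Let $A$ be the Laplacian with weight $1/4$ on matching links and $1/(4K)$ on leaf links. Its components are pairs of stars with joined centers, and $x$ has mean zero on each. On a component with a center $j$, the triangle inequality gives $\sum_i(y_i-y_j)^2\le12K\langle y,Ay\rangle$. Each application of $I-A$ has length at most one and multiplies the variance by at most $1-1/(12K)$. This proves the first claim.

For the lower bound, reveal to all nodes the leaf links and the endpoints of every link once it is used. The unused non-leaf links at a node remain exchangeable. By time $t$, clique nodes make at most $2dt$ calls in expectation.

At a node with at least $d/2$ unused non-leaf links, a call discovers the matching link with probability at most $2/d$. Such calls discover at most $4t$ matching links in expectation. The expected number of nodes with more than $d/2$ used non-leaf links is at most $8t$. So at most $12t$ matching links are discovered in expectation.

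A discovered link is called at rate at most two. The expected number of calls across the matching is therefore at most $12(t+t^2)$. Each contributes $2$ to $\ell(x)$, and Lemma 1 gives $D\le96(t+t^2)$. Removing half the variance thus requires $t=\Omega(\sqrt{Kd})$.

For the last statement, take $\eta=1/3$ and $K=\lceil\epsilon d\rceil$, where $\epsilon$ is a sufficiently small constant, and let $d\to\infty$. ∎

## VI. Conclusion

The disagreements that a node has already observed are enough to choose its neighbors almost as well as a clairvoyant scheduler. This holds for every graph, every input and arbitrary link costs, after a learning time set by local quantities alone. For averaging, it confirms the suggestion in [1] that sampling by stale disagreement learns the topology.

Three questions remain open. The optimal learning time lies between $\Omega(\Delta)$ and $O(\Delta^2\log\Delta)$. We have not optimized the dependence on $\eta$ in Theorem 1. Finally, we do not know whether stale selection can be combined with momentum to reach time $1/\sqrt{\lambda^*}$, up to logarithms and an additive function of the degree.
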